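\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sF}{\mathscr F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\W}{W^{m,p}_{\mu,\delta}}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Threshold for Derivative-Informed Universal Approximation
by Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

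\begin{document}
\maketitle

\begin{abstract}
We determine when Fourier neural operators (FNOs) are universal in the weighted
Sobolev norms $\W$ of derivative-informed operator learning. These norms measure
$m$ derivatives of an operator on $H^s(\T^d)$, in the Hilbert--Schmidt sense,
along directions in $H^{s+\delta}(\T^d)$. Yao et al.\ proved universality for
$m=1$ and $p=2$ under moment and Lipschitz assumptions, with GELU-like
activations. We show that universality holds for all finite input measures and
all continuously differentiable targets of finite norm if and only if $m=1$ or
$\delta>d/4$. In this range two Fourier layers suffice, for any smooth
non-polynomial activation with bounded derivatives up to order $m$, and one
layer does not suffice in general. Outside this range there is a bounded smooth
operator that FNOs of unrestricted depth cannot approximate, even though the
input measure has bounded support. On compact sets there is no threshold: one
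Fourier layer approximates derivatives of every order.
\end{abstract}

\noindent\textit{Keywords:} operator learning, universal approximation,
weighted Sobolev spaces, Schatten classes

\section{Introduction}
Let $\cG:\cX\to\cY$ be a nonlinear map between Sobolev spaces on the torus
$\T^d$, for instance the map from a coefficient of a partial differential
equation (PDE) to its solution. A surrogate for $\cG$ that is used inside an
optimization method has to reproduce $D\cG$, and for Newton-type methods also
$D^2\cG$. Derivative-informed operator learning \cite{dino} therefore trains the
surrogate in a Sobolev norm weighted by an input distribution $\mu$. This paper
asks when the resulting loss can be made arbitrarily small by Fourier neural
operators (FNOs) \cite{li}.

In finite dimensions, Hornik \cite{hornik} answered the corresponding question
for ordinary networks: for any finite measure, every $C^m$ function of finite
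norm can be approximated. For FNOs, universality without derivatives is due to
Kovachki, Lanthaler and Mishra \cite{klm}; see also \cite{lls}. Yao et al.\
\cite{yao} added the first derivative, measured in $\HS(\cX_\delta,\cY)$, where
$\cX=H^s$ and $\cX_\delta=H^{s+\delta}$. They proved approximation on compact
sets \cite[Theorem 3.2]{yao} and in $W^{1,2}_{\mu,\delta}$
\cite[Theorem 4.3]{yao}. The second theorem requires a GELU-like activation, a
fourth moment of $\mu$, and Lipschitz bounds for $\cG$ and $D\cG$ on balls whose
constants have fourth moments. They define $\W$ for all $m$ and $p$, but treat
only this case.

Higher derivatives have been studied for other architectures. Luo et al.\
\cite{luo} consider Gaussian measures, Cohen et al.\ \cite{cohen} consider
second derivatives under moment and growth conditions, and Schmocker and
Teichmann \cite{st} work in weighted supremum norms. The closest result is due
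to de Feo \cite{defeo}. He proves universality of encoder--decoder networks on
Banach spaces at every order, for general finite measures and without polynomial
growth assumptions. His theorems do not cover FNOs, and his norms average the
directions of differentiation against a measure on $\cX$. Obtaining the norm of
$\HS(\cX_\delta,\cY)$ in that way requires the covariance $(I-\Delta)^{-\delta}$
to be of trace class, that is, $\delta>d/2$. This leaves the range
$0\le\delta\le d/2$, which contains the canonical loss $\delta=0$ of \cite{yao}.
Density theorems for arbitrary measures are also known in metric Sobolev spaces
\cite{fss,lp}. They are of first order and concern a relaxed gradient, which can
differ from the classical one.

\subsection{Contributions}
\begin{itemize}
\item[(C1)] \textit{Theorem \ref{thm:main}: Universality for every finite
measure.} If $m=1$ or $\delta>d/4$, two-layer FNOs approximate every operator of
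class $C^m_\delta$ with finite $\W$ norm. For $m=1$, $p=2$ this removes the
moment, Lipschitz and GELU assumptions from \cite[Theorem 4.3]{yao}.
\item[(C2)] \textit{Theorem \ref{thm:sharp} and Proposition \ref{prop:depth}:
Sharpness.} For every $m\ge2$ and $\delta\le d/4$ the statement is false, for
FNOs of any depth and also for encoder--decoder networks. Two layers cannot be
replaced by one.
\item[(C3)] \textit{Theorem \ref{thm:compact}: All orders on compact sets.} We
extend \cite[Theorem 3.2]{yao} to derivatives of any order, using one layer.
\end{itemize}
For $\delta>d/2$, the reduction to finitely many variables behind (C1) overlaps
with \cite{defeo}, and we claim no priority for that step in that range.

\subsection{Outline of the Paper}
Section \ref{sec:setting} defines the operator classes and norms. Sections
\ref{sec:compact} and \ref{sec:weighted} state the results on compact sets and
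in weighted Sobolev spaces, with sketches of the main arguments. Section
\ref{sec:concl} concludes. Complete proofs follow in the appendices.

\section{Mathematical Setting and Notation}\label{sec:setting}
\paragraph{Spaces and Bases}
Fix $s,s',\delta\ge0$, identify $\T^d$ with $[0,2\pi]^d$, and put
\[
\cX=H^s(\T^d;\R^{d_a}),\qquad \cX_\delta=H^{s+\delta}(\T^d;\R^{d_a}),\qquad
\cY=H^{s'}(\T^d;\R^{d_u}).
\]
Open balls of $\cX$ are written $B(z,r)$. Let $\cP_N$ be the projection onto the
Fourier modes $|k|_\infty\le N$, and let $V_N=\cP_N\cX$. Let $(e_j)$ and $(y_i)$
be the real sinusoidal orthonormal bases of $\cX$ and $\cY$, with $y_1$
constant. If $e_j$ has wavenumber $k_j$ and $\lambda_j=(1+|k_j|^2)^{-\delta/2}$,
then $(\lambda_je_j)$ is an orthonormal basis of $\cX_\delta$, and for $q>0$
\begin{equation}\label{eq:schatten}
\sum_j\lambda_j^q<\infty\quad\Longleftrightarrow\quad q\delta>d .
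\end{equation}

\paragraph{Differentiable Operators}
Write $\partial_j$ for the derivative in the direction $e_j$.

\begin{definition}[The Class $C^m_\delta$]\label{def:class}
Let $U\subset\cX$ be open. A function $f:U\to\R$ belongs to $C^m_\delta(U)$ if,
for $0\le k\le m$, the array
\[
D^kf(a)=\big(\lambda_{j_1}\cdots\lambda_{j_k}\,
\partial_{j_1}\cdots\partial_{j_k}f(a)\big)_{j_1,\dots,j_k}
\]
exists and defines a continuous map
$U\to\ell^2(\mathbb N^k)\cong\HS_k(\cX_\delta,\R)$. Its norm is denoted
$|D^kf(a)|_\delta$. An operator $\cG:U\to\cY$ belongs to $C^m_\delta(U;\cY)$ if
every coordinate $g_i=\langle\cG,y_i\rangle_\cY$ belongs to $C^m_\delta(U)$.
\end{definition}

We set $|D^k\cG|_\delta^2=\sum_i|D^kg_i|_\delta^2\in[0,\infty]$. For a
Fr\'echet differentiable operator, $|D^k\cG|_\delta$ is the Hilbert--Schmidt
norm of the $k$-linear map $D^k\cG$ from $\cX_\delta$ to $\cY$, and
$|D^0\cG|_\delta=\|\cG\|_\cY$. The class is large, as the next lemma shows. It
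is proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:class}
Each of the following implies $\cG\in C^m_\delta(U;\cY)$.
\begin{enumerate}[(i)]
\item $\cG$ is Fr\'echet $C^m$ and $D^k\cG:U\to\HS_k(\cX_\delta,\cY)$ is
continuous for $k\le m$.
\item $\cG$ is Fr\'echet $C^m$, and $m=1$ or $\delta>d(m-1)/(2m)$.
\item $\delta>d/2$ and $\cG$ is $C^m$ in the Bastiani sense, meaning that its
iterated directional derivatives up to order $m$ are jointly continuous in the
point and the directions.
\end{enumerate}
\end{lemma}

\paragraph{Weighted Sobolev Norms}
For $1\le p<\infty$ and a finite Borel measure $\mu$ on $\cX$ with
$\supp\mu\subset U$, define
\[
[\cG](a)=\sum_{k=0}^m|D^k\cG(a)|_\delta,\qquad
\|\cG\|_{\W}=\Big(\int[\cG]^p\,d\mu\Big)^{1/p},
\]
and likewise for scalar functions. This is equivalent to the norm of
\cite{yao}. Hilbert--Schmidt norms are multiplicative under tensor products and
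invariant under permutation of the arguments. The Leibniz rule therefore gives
\begin{equation}\label{eq:leibniz}
[fg]\le2^m[f][g],\qquad f,g\in C^m_\delta(U).
\end{equation}

\section{Universal Approximation on Compact Sets}\label{sec:compact}
\subsection{Fourier Neural Operator}
An FNO with $L$ layers and activation $\sigma$ is a map
$\cN=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R$.
Here $\mathcal R$ and $\mathcal Q$ multiply pointwise by constant matrices, and
\[
\mathcal L_l(v)(x)=\sigma\Big(W_lv(x)+b_l(x)
+\sum_{|k|_\infty\le N}P_l(k)\hat v(k)e^{i\langle k,x\rangle}\Big),
\qquad P_l(-k)=\overline{P_l(k)}.
\]
Our constructions use $W_l=0$ and trigonometric polynomials as biases. Our lower
bounds allow any $W_l$ and any integrable biases.

Let $\tau_xa=a(\cdot+x)$. For a linear functional $\ell$ on $V_N$, extended
complex-linearly, put
\begin{equation}\label{eq:channel}
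\ell_x(a):=\ell(\tau_x\cP_Na)
=\sum_{|k|_\infty\le N}\ell\big(\hat a(k)e^{i\langle k,\cdot\rangle}\big)\,
e^{i\langle k,x\rangle}.
\end{equation}
The right side is a Fourier multiplier applied to $a$. With
$\mathcal Ra=(a,0,\dots,0)$, any finite family of functions
$x\mapsto\sigma(\ell_x(a)+b(x))$ can thus be realized as channels of the first
layer.

\subsection{Main Result}
\begin{theorem}[One-Layer Approximation of All Orders]\label{thm:compact}
Let $m\ge0$, $\delta\ge0$, and let $\sigma\in C^\infty(\R)$ be non-polynomial.
Let $\cG\in C^m_\delta(U;\cY)$ and let $K\subset U$ be compact. Suppose that
$D^k\cG:K\to\HS_k(\cX_\delta,\cY)$ is continuous for $0\le k\le m$. Then for
every $\epsilon>0$ there is a one-layer FNO $\cN\in C^\infty(\cX;\cY)$ with
activation $\sigma$ such that $\sup_K[\cG-\cN]\le\epsilon$.
\end{theorem}

\begin{proof}[A Sketch of the Proof]
After Fourier truncation, $\cG(a)(x)$ is a function of $x$ and of the translate
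$\tau_x\cP_Na$. The bias supplies the first argument and \eqref{eq:channel}
supplies the second, so an ordinary shallow network in these variables is a
one-layer FNO. Appendix \ref{app:compact} has the details.
\end{proof}

\subsection{Application to PDE-Constrained Optimization}
Accuracy of the second derivative adds uniqueness to the conclusion of
\cite[Theorem 3.3]{yao}. For a bounded linear $\mathcal H:\cY\to\R^n$, data
$y_{\rm obs}\in\R^n$ and $\beta>0$, let
$J_\cG(a)=\frac12|\mathcal H\cG(a)-y_{\rm obs}|^2+\frac\beta2\|a\|^2_{\cX_\delta}$.

\begin{corollary}
Let $\delta>d/4$ and let $\cG$ be Fr\'echet $C^2$ on $\cX$. Suppose that
$DJ_\cG(a^\star)=0$, and that $D^2J_\cG(a)(h,h)\ge2\gamma\|h\|^2_{\cX_\delta}$,
$\gamma>0$, for $a$ in a closed ball $K$ of $\cX_\delta$ centered at $a^\star$.
Then for every $\epsilon>0$ there is a one-layer FNO $\cN$ such that $J_\cN$ is
strongly convex on $K$ and has exactly one stationary point $a^\dagger$ in $K$,
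with $\|a^\dagger-a^\star\|_{\cX_\delta}\le\epsilon$.
\end{corollary}

\begin{proof}
Projecting $\cG$ orthogonally onto the finite-dimensional space
$(\ker\mathcal H)^\perp$ does not change $J_\cG$. By \eqref{eq:auto} below, the
projected operator satisfies the hypotheses of Theorem \ref{thm:compact} with
$m=2$ on $K$, which is compact in $\cX$. We can therefore arrange that
$D^2J_\cN\ge\gamma$ on $K$ and that $\eta=\|DJ_\cN(a^\star)\|_{\cX_\delta'}$ is
as small as we wish. The minimizer $a^\dagger$ of $J_\cN$ over $K$ satisfies
\[
\gamma\|a^\dagger-a^\star\|_{\cX_\delta}^2
\le\big(DJ_\cN(a^\dagger)-DJ_\cN(a^\star)\big)(a^\dagger-a^\star)
\le\eta\|a^\dagger-a^\star\|_{\cX_\delta}.
\]
For small $\eta$ it is interior, hence stationary. Strong convexity gives
uniqueness.
\end{proof}

\section{Universal Approximation in Weighted Sobolev Spaces}\label{sec:weighted}
\subsection{Assumptions and Definitions}
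\begin{definition}[Admissible Activations]
A function $\sigma\in C^\infty(\R)$ is \emph{$m$-admissible} if it is not a
polynomial and $\sigma',\dots,\sigma^{(m)}$ are bounded.
\end{definition}
The $1$-admissible functions form the class $\mathbb A_\infty$ that \cite{yao}
uses on compact sets. It contains the GELU-like class used there for weighted
norms. GELU, swish, softplus, $\tanh$ and $\sin$ are $m$-admissible for all $m$.

\subsection{Main Result}
\begin{theorem}[Universal Approximation for Every Finite Measure]\label{thm:main}
Let $m\ge1$, $1\le p<\infty$ and $\delta\ge0$, and suppose that
\begin{equation}\label{eq:threshold}
m=1\qquad\text{or}\qquad\delta>d/4 .
\end{equation}
Let $\sigma$ be $m$-admissible, let $\mu$ be a finite Borel measure on $\cX$,
and let $U\supset\supp\mu$ be open. Then for every $\cG\in C^m_\delta(U;\cY)$
with $\|\cG\|_{\W}<\infty$ and every $\epsilon>0$, there is a two-layer FNO
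$\cN\in C^\infty(\cX;\cY)$ with activation $\sigma$ such that
\[
\|\cG-\cN\|_{\W}\le\epsilon\qquad\text{and}\qquad\sup_\cX\,[\cN]<\infty .
\]
\end{theorem}

By Lemma \ref{lem:class}(ii), the theorem applies to every Fr\'echet $C^m$
operator of finite norm when $m\le2$, and for all $m$ when $\delta\ge d/2$.

\begin{proof}[A Sketch of the Proof]
Projecting the output reduces the problem to a scalar function $f$. The input
cannot be projected directly: the points $\cP_Na$ may lie outside $\supp\mu$,
where nothing controls $f$. A cutoff to a large ball does not repair this,
because a continuous function on $\cX$ can be unbounded on balls.

Instead, let $\rho(z)$ be the largest radius such that $\chi f$ can be
approximated for every cutoff $\chi$ supported in $B(z,\rho(z))$. Continuity
gives $\rho>0$. Under \eqref{eq:threshold} there are uniformly controlled
cutoffs that confine a ball to a thin neighborhood of $V_N$, where finite
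partitions of unity exist. It follows that approximation is possible on any ball
on which $\rho$ has a positive lower bound. Completeness of $\cX$ then forces
$\rho\equiv\infty$.

It remains to approximate bounded functions of finitely many modes. The first
layer does so through its spatial means, and the second multiplies these means
by output basis functions. See Appendix \ref{app:main}.
\end{proof}

The optimization error bound of \cite[Proposition 2.1]{yao} involves the
operator norm, in which universality fails in general \cite{yao,defeo}.
Compactness of the derivative is enough to restore it.

\begin{corollary}[Operator Norm]
Let $\sigma$ be $1$-admissible and let $\mu,U,p$ be as above. Let $\cG$ be
Fr\'echet $C^1$ on $U$, with $\|\cG\|_\cY+\|D\cG\|_{\cX\to\cY}\in L^p(\mu)$ and
$D\cG(a)$ compact for $\mu$-almost every $a$. Then two-layer FNOs $\cN$ make
$\|\cG-\cN\|_\cY+\|D\cG-D\cN\|_{\cX\to\cY}$ arbitrarily small in $L^p(\mu)$.
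\end{corollary}

\begin{proof}
Compactness and dominated convergence give $\cP_M\cG\to\cG$ in this norm. Since
$\cP_M$ has finite rank, $\|\cP_M\cG\|_{W^{1,p}_{\mu,0}}<\infty$. Apply Theorem
\ref{thm:main} with $m=1$, $\delta=0$, and bound the operator norm by the
Hilbert--Schmidt norm.
\end{proof}

\subsection{Sharpness of the Main Result}
\begin{theorem}[Failure at and below the Threshold]\label{thm:sharp}
Let $0\le\delta\le d/4$. There are a probability measure $\mu$ supported in
$B(0,2)$ and a bounded Fr\'echet $C^\infty$ operator $\cG:\cX\to\cY$ with the
following properties.
\begin{enumerate}[(i)]
\item For each $k\ge1$, $D^k\cG$ is continuous into $\HS_k(\cX_\delta,\cY)$,
grows at most polynomially in operator norm, and vanishes $\mu$-almost
everywhere. In particular $\|\cG\|_{\W}<\infty$ for all $m,p$.
\item Every FNO $\cN$ of class $C^2$ or $C^2_\delta$ from $\cX$ to $\cY$, of any
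depth and with any Lipschitz activation, satisfies
\begin{equation}\label{eq:lower}
\int\Big(\|\cG-\cN\|_\cY+|D^2(\cG-\cN)|_\delta\Big)\,d\mu\ge\frac13 .
\end{equation}
So does every $C^2$ function $\cN$ of finitely many bounded linear functionals.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:threshold} is necessary and sufficient in Theorem \ref{thm:main},
for each choice of $s,s',p$ and $\sigma$.

\begin{proof}[A Sketch of the Proof]
When $\sum_j\lambda_j^4=\infty$, a Brownian motion in a subspace of high
dimension can reach the unit sphere while its generator is arbitrarily small
relative to $|D^2\cdot|_\delta$. Using such motions we pass a unit mass along a
sequence of mutually orthogonal spheres at finite total cost. For an FNO this
mass converges to the origin. A smooth target can equal one along the whole
route and zero near the origin. See Appendix \ref{app:sharp}.
\end{proof}

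The depth in Theorem \ref{thm:main} cannot be lowered either. This is also
proved in Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:depth}
Let $s'>0$ and $\sigma=\sin$. There are a probability measure $\mu$ and a smooth
$\cG$, with $\sup_\cX[\cG]<\infty$ for all $m$ and $\delta$, such that $\cG$ is
not a limit of one-layer FNOs in $L^1_\mu(\cX;\cY)$.
\end{proposition}

\section{Conclusions}\label{sec:concl}
First-order universality of FNOs requires only that the target be continuously
differentiable and have finite loss. At higher orders it holds for all finite
measures exactly when the embedding $\cX_\delta\hookrightarrow\cX$ lies in the
Schatten class $S_4$. The results are qualitative and give no bounds on the
width. For $m\ge3$ and $d/4<\delta\le d(m-1)/(2m)$, we do not know whether the
coordinatewise Hilbert--Schmidt continuity in Definition \ref{def:class} can be
replaced by plain Fr\'echet $C^m$ regularity.

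\appendix
\section{Mathematical Preliminaries}\label{app:prelim}
We use two classical theorems on the span $\Sigma(\psi)$ of the functions
$v\mapsto\psi(\langle w,v\rangle+c)$ on $\R^n$.
\begin{itemize}
\item \cite[Theorem 4.1]{pinkus}: If $\psi\in C^r(\R)$ is not a polynomial, then
$\Sigma(\psi)$ is dense in $C^r(\R^n)$ for uniform convergence of all
derivatives of order at most $r$ on compact sets.
\item \cite[Theorem 4]{hornik}: If $\psi\in C^m(\R)$ is nonconstant and
$\psi,\dots,\psi^{(m)}$ are bounded, then for every finite Borel measure $\nu$
and $1\le p<\infty$, $\Sigma(\psi)$ is dense for the norm
$\sum_{|\alpha|\le m}\|\partial^\alpha f\|_{L^p(\nu)}$ among the
$f\in C^m(\R^n)$ for which this norm is finite.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:class}]
Case (i) is immediate. For (ii), let $A$ be a bounded real $k$-linear form on
$\cX$. If $k=1$, then $|A|_\delta\le\|A\|$. If $k\ge2$, put $q=2k/(k-1)$. The
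inequality of arithmetic and geometric means gives
\[
\prod_{l=1}^k\lambda_{j_l}^2\le\frac1k\sum_{i=1}^k\prod_{l\ne i}\lambda_{j_l}^q .
\]
Multiply by $A(e_{j_1},\dots,e_{j_k})^2$, and sum the $i$-th term over $j_i$
first. Since $\sum_{j_i}A(e_{j_1},\dots,e_{j_k})^2\le\|A\|^2$, we obtain
\begin{equation}\label{eq:auto}
|A|_\delta^2\le\|A\|^2\Big(\sum_j\lambda_j^q\Big)^{k-1}.
\end{equation}
By \eqref{eq:schatten} the sum is finite if $\delta>d(k-1)/(2k)$. Continuity of
$D^kg_i$ in operator norm then implies continuity in $|\cdot|_\delta$.

For (iii), joint continuity at $(a,0,\dots,0)$ and homogeneity bound all
$\partial_{j_1}\cdots\partial_{j_k}g_i$ by one constant near $a$. Each of them
is continuous and $\sum_j\lambda_j^2<\infty$, so dominated convergence in
$\ell^2(\mathbb N^k)$ applies.
\end{proof}

The next lemma is a higher-order scalar form of the truncation step of
\cite{klm,yao}.

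\begin{lemma}[Truncation]\label{lem:trunc}
Let $f\in C^m_\delta(U)$ and let $K\subset U$ be compact. Then $\cP_NK\subset U$
for large $N$, and
\[
[f\circ\cP_N](a)\le[f](\cP_Na),\qquad \sup_K\,[f-f\circ\cP_N]\to0 .
\]
If $U=\cX$, then $f$ is $C^m$ on each finite-dimensional subspace
$E\subset\cX_\delta$, and its derivatives there are the restrictions of $D^kf$.
\end{lemma}

\begin{proof}
The first assertion holds because $\cP_N\to I$ uniformly on $K$. Having
continuous partial derivatives, $f$ is $C^m$ on $U\cap V_N$. Moreover
$D^k(f\circ\cP_N)(a)=\Pi_ND^kf(\cP_Na)$, where $\Pi_N$ deletes the entries with
some $e_{j_l}\notin V_N$. This gives the inequality. The $\Pi_N$ are orthogonal
projections that converge strongly to the identity. Hence
$D^k(f\circ\cP_{N_n})(a_n)\to D^kf(a)$ whenever $N_n\to\infty$ and $a_n\to a$ in
$K$, and compactness gives uniform convergence. Finally, if $U=\cX$, the $C^m$
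functions $f\circ\cP_N|_E$ converge locally uniformly with their derivatives,
which proves the last assertion.
\end{proof}

\section{Universal Approximation on Compact Sets}\label{app:compact}
\begin{proof}[Proof of Theorem \ref{thm:compact}]
The continuous functions $[\cG-\cP_M\cG]$ decrease to zero on $K$, hence
uniformly by Dini's theorem. Fix a large $M$. Applying Lemma \ref{lem:trunc} to
the finitely many coordinates of $\cP_M\cG$, we may replace $\cG$ by
$g\circ\cP_N$, where $g:U\cap V_N\to\cP_M\cY$ is $C^m$. Multiply $g$ by a smooth
function with compact support in $U\cap V_N$ that equals one near $\cP_NK$. By
the Weierstrass theorem in $C^m$, we may then assume that $g$ is a polynomial
map.

Let $\iota(x)=(\cos x_j,\sin x_j)_{j\le d}\in\R^{2d}$. The function
$(v,x)\mapsto g(\tau_{-x}v)(x)$ is a polynomial in $v\in V_N$ whose coefficients
are trigonometric polynomials in $x$. So it equals $H(v,\iota(x))$ for a
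polynomial map $H:V_N\times\R^{2d}\to\R^{d_u}$, and
\[
g(v)(x)=H(\tau_xv,\iota(x)).
\]
Fix an integer $r\ge s'$. By Pinkus's theorem, $H$ is approximated in $C^{m+r}$
on the compact set $\{(\tau_xv,\iota(x)):v\in\cP_NK,\ x\in\T^d\}$ by maps
$\widetilde H(v,z)=\sum_iq_i\,\sigma(\ell^i(v)+\langle w_i,z\rangle+c_i)$ with
$q_i\in\R^{d_u}$. By \eqref{eq:channel},
\[
\cN(a)(x)=\widetilde H(\tau_x\cP_Na,\iota(x))
=\sum_iq_i\,\sigma\big(\ell^i_x(a)+\langle w_i,\iota(x)\rangle+c_i\big)
\]
is a one-layer FNO. It is a smooth function of $(\cP_Na,x)\in V_N\times\T^d$, so
$\cN\in C^\infty(\cX;\cY)$. By the chain rule, all derivatives of
$(v,x)\mapsto(H-\widetilde H)(\tau_xv,\iota(x))$ of order at most $m$ in $v$ and
at most $r$ in $x$ can be made uniformly small on $\cP_NK\times\T^d$. As $V_N$
is finite-dimensional, these derivatives control $\sup_K[g\circ\cP_N-\cN]$.
\end{proof}

\section{Extension to Arbitrary Finite Measures}\label{app:main}
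In this appendix the hypotheses of Theorem \ref{thm:main} are in force. Put
\[
\sB=\{\chi\in C^m_\delta(\cX):\sup\nolimits_\cX[\chi]<\infty\}.
\]
This is an algebra by \eqref{eq:leibniz}. Supports are closed supports in $\cX$.

\subsection{Cutoff Functions}
Fix $\theta\in C^\infty(\R;[0,1])$ with $\theta=1$ on $(-\infty,1]$ and
$\theta=0$ on $[4,\infty)$. Condition \eqref{eq:threshold} is used only in the
following lemma.

\begin{lemma}\label{lem:cutoff}
Let $\Pi=I$ or $\Pi=I-\cP_N$, let $z\in\cX$ and let $r>0$. Then
$\chi(a)=\theta(r^{-2}\|\Pi(a-z)\|_\cX^2)$ belongs to $\sB$, and
$[\chi]\le C(1+r^{-m})$ with $C$ independent of $N$, $z$ and $r$.
\end{lemma}

\begin{proof}
Let $q(a)=r^{-2}\|\Pi(a-z)\|_\cX^2$. The map $Dq$ is Lipschitz in
$|\cdot|_\delta$, and $|Dq|_\delta\le4/r$ on $\{q\le4\}$. This settles $m=1$.
The form $D^2q$ is constant and diagonal in $(e_j)$, so
\[
|D^2q|_\delta\le2r^{-2}\Big(\sum_j\lambda_j^4\Big)^{1/2},
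\]
which is finite for $\delta>d/4$. Higher derivatives of $q$ vanish. Each
$D^k\chi$ is a finite sum of permuted tensors
$\theta^{(i+l)}(q)\,(Dq)^{\otimes i}\otimes(D^2q)^{\otimes l}$ with $i+2l=k$,
and the claim follows.
\end{proof}

\subsection{From Local to Global Approximation}
\begin{proposition}\label{prop:local}
Every $f\in C^m_\delta(U)$ with $\|f\|_{\W}<\infty$ is a $\W$-limit of elements
of $\sB$.
\end{proposition}

\begin{proof}
Let $\sA$ be the closed linear space of those functions in $C^m_\delta(U)$ that
are such limits. Call an open set $O\subset\cX$ \emph{good} if $\chi f\in\sA$
for every $\chi\in\sB$ with $\supp\chi\subset O$. Open subsets of good sets are
good. Hence $\rho(z)=\sup\{r:B(z,r)\text{ is good}\}$ satisfies
\begin{equation}\label{eq:rho}
\rho(z')\ge\rho(z)-\|z-z'\|_\cX .
\end{equation}

\emph{Step 1: $\rho>0$ everywhere.}
If $z\in U$, continuity gives a ball $O\subset U$ around $z$ on which $[f]$ is
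bounded. For $\chi\in\sB$ supported in $O$, the extension of $\chi f$ by zero
lies in $\sB$. If $z\notin U$, take a ball $O$ around $z$ disjoint from
$\supp\mu$. Then $\|\chi f\|_{\W}=0$. In both cases $O$ is good.

\emph{Step 2: if $\rho>c>0$ on $B(z,R)$, then $B(z,R)$ is good.}
Let $\chi\in\sB$ be supported in $B(z,R)$. Put $r=c/11$ and
\[
\eta_N(a)=\theta\big(r^{-2}\|(I-\cP_N)a\|_\cX^2\big),\qquad
S_N=\supp(\chi\eta_N)\subset B(z,R).
\]
On $S_N$ we have $\|(I-\cP_N)a\|_\cX\le2r$. The set $\cP_NS_N$ is bounded in
$V_N$, so it is covered by finitely many balls $B(\cP_Nz_i,r)$ with
$z_i\in S_N$. The balls $B(z_i,5r)$ then cover $S_N$.

The function $\zeta_i(a)=\theta((5r)^{-2}\|a-z_i\|_\cX^2)$ equals one on
$B(z_i,5r)$. Its support lies in $B(z_i,c)$, which is good because
$\rho(z_i)>c$. Since $\prod_i(1-\zeta_i)=0$ on $S_N$,
\[
\chi\eta_N=\sum_i\chi\eta_N\,\zeta_i\prod_{l<i}(1-\zeta_l).
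\]
Each summand lies in $\sB$ and is supported in a good ball. Therefore
$\chi\eta_Nf\in\sA$. No bound on the number of summands is needed here.

By Lemma \ref{lem:cutoff} and \eqref{eq:leibniz}, $[(1-\eta_N)\chi f]\le C[f]$
with $C$ independent of $N$. At any fixed $a$ the left side vanishes for large
$N$, because $\eta_N=1$ near $a$ once $\|(I-\cP_N)a\|_\cX<r$. Dominated
convergence gives $\chi f\in\sA$.

\emph{Step 3: $\rho\equiv\infty$.}
We use the point selection familiar from Ekeland's principle \cite{ekeland} and
the doubling lemma of \cite{pqs}. Suppose $\rho(z_0)<\infty$. Whenever
$\rho(z_n)<\infty$, the ball $B(z_n,2\rho(z_n))$ is not good. By Step 2 it
contains a point $z_{n+1}$ with $\rho(z_{n+1})\le\rho(z_n)/2$. The sequence
$(z_n)$ is Cauchy, and $\rho(z_n)\to0$. By \eqref{eq:rho}, $\rho$ vanishes at
its limit, contrary to Step 1.

\emph{Step 4: conclusion.}
All balls are good, so $\theta(R^{-2}\|\cdot\|_\cX^2)f\in\sA$ for every $R\ge1$.
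By Lemma \ref{lem:cutoff} and dominated convergence, these functions tend to $f$
as $R\to\infty$.
\end{proof}

\subsection{Realization with Two Layers}
The idea of encoding the input through spatial averages comes from
\cite{klm,lls}. Here the averages must be bounded on all of $\cX$, together with
their derivatives. For a linear functional $\ell$ on $V_N$ and a bounded
measurable $b$, put
\[
\Phi_{\ell,b}(a)=(2\pi)^{-d}\int_{\T^d}\sigma\big(\ell_x(a)+b(x)\big)\,dx .
\]
Then
\begin{equation}\label{eq:DPhi}
D^k\Phi_{\ell,b}(a)=(2\pi)^{-d}\int_{\T^d}
\sigma^{(k)}\big(\ell_x(a)+b(x)\big)\,\ell_x^{\otimes k}\,dx,
\qquad|\ell_x|_\delta\le\|\ell\| .
\end{equation}
Let $\sF_N$ be the span of the differences $\Phi_{\ell,b}-\Phi_{\ell,b'}$ with
trigonometric polynomials $b,b'$. These differences are bounded because $\sigma$
is Lipschitz, so $\sF_N\subset\sB$ by \eqref{eq:DPhi}.

\begin{lemma}[First Layer]\label{lem:first}
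For $\chi\in\sB$, the function $\chi\circ\cP_N$ is a $\W$-limit of elements of
$\sF_N$.
\end{lemma}

\begin{proof}
Choose $h$ with $\sigma'(h)\ne\sigma'(0)$. Then $\psi(t)=\sigma(t+h)-\sigma(t)$
is nonconstant and $\psi,\dots,\psi^{(m)}$ are bounded. The restriction of
$\chi$ to $V_N$ has bounded derivatives of orders $0,\dots,m$. By Hornik's
theorem for the image of $\mu$ under $\cP_N$, it suffices to approximate the
functions $a\mapsto\psi(\ell(\cP_Na)+c)$.

Let $Q\subset\T^d$ be a cube centered at $0$, and let $b=c+h\mathbf 1_Q$. A
subsequence $(b_n)$ of the Fej\'er means of $b$ converges to $b$ boundedly and
almost everywhere. By \eqref{eq:DPhi} and the Lipschitz property of $\sigma$,
$[\Phi_{\ell,b_n}-\Phi_{\ell,b}]$ is uniformly bounded and tends to zero
pointwise. It thus tends to zero in $L^p(\mu)$. Hence the closure of $\sF_N$
contains
\[
\frac{(2\pi)^d}{|Q|}\big(\Phi_{\ell,b}-\Phi_{\ell,c}\big)(a)
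=\frac1{|Q|}\int_Q\psi\big(\ell_x(a)+c\big)\,dx .
\]
Now shrink $Q$ to the origin. Since $x\mapsto\ell_x$ is continuous, these
averages and their derivatives up to order $m$ converge pointwise and boundedly
to those of $\psi(\ell(\cP_Na)+c)$. Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}[Second Layer]\label{lem:second}
Let $F_1,\dots,F_n\in\sF_N$ and $\epsilon>0$. There is a two-layer FNO
$\cN\in C^\infty(\cX;\cY)$ with $\sup_\cX[\cN-\sum_iF_iy_i]\le\epsilon$.
\end{lemma}

\begin{proof}
We use the standard finite-difference approximation of a product. Choose $t_0$
with $\sigma''(t_0)\ne0$ and put
\begin{align*}
M_t(u,v)&=\frac{\sigma(t_0+tu+tv)-\sigma(t_0+tu)-\sigma(t_0+tv)+\sigma(t_0)}
{t^2\sigma''(t_0)}\\
&=uv\int_0^1\!\!\int_0^1
\frac{\sigma''(t_0+t\alpha u+t\beta v)}{\sigma''(t_0)}\,d\alpha\,d\beta .
\end{align*}
As $t\to0$, $M_t(u,v)\to uv$ locally uniformly with all derivatives. Write
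$y_i(x)=\tilde y_i(x)\mathbf u_i$ with a scalar sinusoid $\tilde y_i$ and
$\mathbf u_i\in\R^{d_u}$, and set
\[
\cN(a)(x)=\sum_iM_t\big(F_i(a),\tilde y_i(x)\big)\mathbf u_i .
\]
This is a two-layer FNO. The first layer computes the integrands of the
$\Phi_{\ell,b}$ that occur in the $F_i$. The zero mode of the second layer forms
the numbers $tF_i(a)$, and its biases are $t_0$ and $t_0+t\tilde y_i$. The map
$\mathcal Q$ takes the final linear combination. Unused channels receive zero
weights.

The curves $u\mapsto M_t(u,\tilde y_i(\cdot))\mathbf u_i-uy_i$ are smooth from
$\R$ to $\cY$. As $t\to0$ they tend to zero in $C^m$ on bounded intervals. Since
$\sup_\cX[F_i]<\infty$, the chain rule gives the claim for small $t$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $[\cG-\cP_M\cG]\le[\cG]$, and the left side tends to zero wherever
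$[\cG]$ is finite. By dominated convergence we may replace $\cG$ by a finite sum
$\sum_{i\le n}g_iy_i$, where $[g_i]\le[\cG]$. Note that $[gy_i]=[g]$ for scalar
$g$. Proposition \ref{prop:local} approximates each $g_i$ by some
$\chi_i\in\sB$. Lemma \ref{lem:trunc} and dominated convergence give
$\chi_i\circ\cP_N\to\chi_i$ in $\W$, and we fix one large $N$ for all $i$. Lemma
\ref{lem:first} approximates $\chi_i\circ\cP_N$ by some $F_i\in\sF_N$. Since
$\mu$ is finite, Lemma \ref{lem:second} provides the required FNO, and $[\cN]$
is bounded because each $[F_i]$ is.
\end{proof}

\section{Lower Bounds}\label{app:sharp}
\subsection{Diffusions with Small Generator}
\begin{lemma}\label{lem:diffusion}
Let $\delta\le d/4$. There are finite-dimensional subspaces
$E_n\subset\cX_\delta$, $n\ge1$, and probability measures $\nu_n,\kappa_n$ on
$E_n$ with the following properties.
\begin{enumerate}[(i)]
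\item The $E_n$ are mutually orthogonal in $\cX$, and
$\|a\|_{L^1}\le n^{-d/2}\|a\|_\cX$ on $E_n$.
\item $\nu_n$ is carried by $\{\|a\|_\cX=1\}$, and $\kappa_n$ by
$\{\|a\|_\cX\le1\}$.
\item For $\varphi\in C^2(E_n)$, with $E_n$ carrying the inner product of
$\cX_\delta$ in the norm $|\cdot|_\delta$,
\begin{equation}\label{eq:dynkin}
\Big|\int\varphi\,d\nu_n-\varphi(0)\Big|
\le2^{-n-1}\int|D^2\varphi|_\delta\,d\kappa_n .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:schatten}, the inclusion $J:\cX_\delta\to\cX$ is not in the
operator ideal $S_4$. Let $Z\subset\cX_\delta$ be the closed subspace of
functions supported in $[0,1/n]^d$. Take a finite smooth partition of unity
subordinate to translates of the open cube. It writes $J$ as a finite sum of
operators that factor through $J|_Z$, so $J|_Z\notin S_4$.

Given $E_1,\dots,E_{n-1}$, let $Z'$ consist of the elements of $Z$ that are
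$\cX$-orthogonal to them. It has finite codimension in $Z$, so
$J|_{Z'}\notin S_4$. Equivalently, $(J|_{Z'})^*J|_{Z'}$ is not Hilbert--Schmidt.
For an $\cX_\delta$-orthonormal basis $(w_i)$ of $Z'$ we can therefore choose
$L$ with
\[
S:=\sum_{i,j\le L}\langle w_i,w_j\rangle_\cX^2\ge4^n .
\]
Let $E_n=\operatorname{span}(w_1,\dots,w_L)$. The bound in (i) follows from the
Cauchy--Schwarz inequality on the cube.

Diagonalizing the Gram matrix gives a basis $(v_j)$ of $E_n$ that is orthonormal
in $\cX_\delta$ and orthogonal in $\cX$. With $\beta_j=\|v_j\|_\cX$ we have
$\sum_j\beta_j^4=S$. For independent standard Brownian motions $W^j$, let
$\xi_t=S^{-1/2}\sum_j\beta_jW^j_tv_j$. Its generator
\[
\mathcal A\varphi=\frac1{2S}\sum_j\beta_j^2\,D^2\varphi(v_j,v_j)
\]
satisfies $\mathcal A\|\cdot\|_\cX^2=1$. By the Cauchy--Schwarz inequality,
$|\mathcal A\varphi|\le\frac12S^{-1/2}|D^2\varphi|_\delta$.

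Let $T$ be the first time at which $\|\xi_t\|_\cX=1$. Optional stopping for the
martingale $\|\xi_t\|_\cX^2-t$ gives $\mathbb ET=1$. Let $\nu_n$ be the law of
$\xi_T$, and let $\kappa_n(A)=\mathbb E\int_0^T\mathbf 1_A(\xi_t)\,dt$. These are
probability measures satisfying (ii). Dynkin's formula reads
$\int\varphi\,d\nu_n-\varphi(0)=\int\mathcal A\varphi\,d\kappa_n$, which gives
(iii).
\end{proof}

A related phenomenon appears in \cite{bbcp}: test functions with bounded
Hilbert--Schmidt Hessians do not metrize convergence in distribution.

\subsection{Proof of Theorem \ref{thm:sharp}}
\paragraph{The Measure}
With $*$ denoting convolution and $\boldsymbol\delta_0$ the unit mass at the
origin, set
\[
\omega_n=\tfrac12\big(\nu_n*\kappa_{n+1}+\kappa_n*\nu_{n+1}\big),\qquad
\mu=\tfrac13\Big(\boldsymbol\delta_0+\nu_1+\sum_{n\ge1}2^{-n}\omega_n\Big).
\]
This is a probability measure carried by $\{\|a\|_\cX\le\sqrt2\}$.

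\paragraph{The Operator}
Let $\pi_n$ be the $\cX$-orthogonal projection onto $E_n$, and let $\theta$ be
as in Appendix \ref{app:main}. In imitation of the classical smooth bump
function on $c_0$, put
\[
f(a)=1-\prod_{n\ge1}\theta\big(16\|\pi_na\|_\cX^2\big),\qquad\cG(a)=f(a)\,y_1 .
\]
We have $\sum_n\|\pi_na\|_\cX^2\le\|a\|_\cX^2$, so all but finitely many factors
equal one on $B(a,1/8)$. Locally, then, $f$ is a smooth function of finitely
many bounded linear functionals. Its derivatives are therefore continuous in
Hilbert--Schmidt norm. At most $16\|a\|_\cX^2$ factors fail to equal one near
$a$, and the derivatives of the factors are bounded in operator norm uniformly
in $n$. This gives polynomial growth. Finally, $f=0$ near the origin, and $f=1$
on the open set $\{\sup_n\|\pi_na\|_\cX>1/2\}$. That set carries $\nu_1$ and
every $\omega_n$. This proves (i).

\paragraph{The Lower Bound}
Let $\varphi=\langle\cN,y_1\rangle_\cY$. It is $C^2$ on every $E_n+E_{n+1}$, by
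Lemma \ref{lem:trunc} in the $C^2_\delta$ case. We claim that
\begin{equation}\label{eq:limit}
\int\varphi\,d\nu_n\to\varphi(0).
\end{equation}
Every layer of an FNO with Lipschitz activation is Lipschitz from $L^1$ to
$L^1$, and $\varphi$ is a multiple of the mean of one output component. Hence
$|\varphi(a)-\varphi(0)|\le C\|a\|_{L^1}$, and \eqref{eq:limit} follows from
Lemma \ref{lem:diffusion}(i). For a function of finitely many bounded linear
functionals, \eqref{eq:limit} holds because $\pi_nw\to0$ for each $w\in\cX$.

Apply \eqref{eq:dynkin} on $E_{n+1}$ to $\varphi(z+\cdot)$ and integrate over
$z$ with respect to $\nu_n$. Then do the same with $n$ and $n+1$ exchanged.
Restriction to a subspace does not increase a Hilbert--Schmidt norm. Comparing
both integrals below with $\int\varphi\,d(\nu_n*\nu_{n+1})$ therefore gives
\[
\Big|\int\varphi\,d\nu_{n+1}-\int\varphi\,d\nu_n\Big|
\le2^{-n}\int|D^2\varphi|_\delta\,d\omega_n
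=2^{-n}\int|D^2(f-\varphi)|_\delta\,d\omega_n .
\]
Summing over $n$ and using \eqref{eq:limit}, we obtain
\begin{align*}
1=\int f\,d\nu_1-f(0)
&\le\int|f-\varphi|\,d\nu_1+|f(0)-\varphi(0)|
+\sum_{n\ge1}2^{-n}\int|D^2(f-\varphi)|_\delta\,d\omega_n\\
&\le3\int\Big(|f-\varphi|+|D^2(f-\varphi)|_\delta\Big)\,d\mu .
\end{align*}
Since $f-\varphi$ is a coordinate of $\cG-\cN$, this proves \eqref{eq:lower}.
\qed

\subsection{Proof of Proposition \ref{prop:depth}}
Let $a_t(x)=(t\cos x_1,0,\dots,0)$. Let $\mu$ be the law of $a_T$, where
$\mathbb P(T>r)=1/\log r$ for $r\ge e$, so that $T$ has no finite moment of
positive order. Choose $\ell\in\cX'$ with $\ell(a_t)=t$, and put
$\cG(a)=\sin(\ell(a))\,y_1$. Then $\cG$ has positive distance from the constant
maps in $L^1_\mu$. It suffices to show that a one-layer FNO in
$L^1_\mu(\cX;\cY)$ is constant on $\{a_t\}$.

Expand the sines into exponentials. Each component of $\cN(a_t)$ becomes a finite
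sum over distinct $\omega\in\R^2$,
\[
u_t=\sum_\omega c_\omega\,\chi_{\omega,t},\qquad
\chi_{\omega,t}(x)=e^{it(\omega_1\cos x_1+\omega_2\sin x_1)},
\]
with $c_\omega\in L^\infty(\T^d;\mathbb C)$ independent of $t$. For
$\omega\ne0$, the Fourier coefficients of $\chi_{\omega,t}$ in $x_1$ have the
moduli of the Bessel functions $J_k(t|\omega|)$. These are at most
$(t|\omega|)^{-1/3}$ for all $k$ \cite{landau}.

Let $n=\lfloor t^{1/3}\rfloor$. For a trigonometric polynomial $c$ and
$\omega\ne0$, it follows that
$\|\cP_n(c\chi_{\omega,t})\|_{L^2}^2=O(nt^{-2/3})\to0$ as $t\to\infty$. Since
$|\chi_{\omega,t}|=1$, the convergence extends to all $c\in L^2$ by density. In
particular $\int c\chi_{\omega,t}\,dx\to0$, so the cross terms in
$\|u_t-c_0\|_{L^2}^2$ vanish in the limit. As $(I-\cP_n)c_0\to0$, we get
\[
\|(I-\cP_n)u_t\|_{L^2}^2\to\sum_{\omega\ne0}\|c_\omega\|_{L^2}^2 .
\]
If this limit is positive, then $\|\cN(a_t)\|_\cY\ge c't^{s'/3}$ for some $c'>0$
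and all large $t$, and $\cN\notin L^1_\mu$. Otherwise $u_t=c_0$ for all $t$.
\qed

\end{document}
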